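# Logarithmic Juntas Are Hard to Learn under Every Bounded Product Distribution, Assuming Low-Noise Sparse Parities Are

Claude

*Autonomous unpublished manuscript*

## Abstract

An *$r$-junta* is a Boolean function of $n$ variables, at most $r$ of which are relevant. Biasing the inputs exposes the relevant variables of parity. We ask whether some product distribution, fixed in advance, exposes those of every junta. We assume that learning sparse parities with inverse-polynomial noise requires circuits whose exponent grows with the sparsity, and we prove two results about learning from noiseless examples. First, juntas can be learned from a finite set of $p$-biased distributions by circuits of size $F(r)\,n^{O(1)}$, for some function $F$, if and only if one of the biases is transcendental. Second, there is no product distribution with parameters bounded away from 0 and 1 under which all $\log n$-juntas can be learned in polynomial time. The lower bounds are proved by reduction, and apply to arbitrary learners.

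## 1. Introduction

Let $D[p]$ be the distribution in which each input variable is independently 1 with probability $p$. A Boolean function is *correlation immune for $D[p]$* if its output is independent of each single variable under $D[p]$. Parity is an example for $p=1/2$, and for no other bias. A learner that looks for correlated variables can therefore defeat parity by changing the distribution.

Hellerstein et al. (2008) investigated how far this idea extends. They showed that a non-constant function is correlation immune for only finitely many $p$, all of them algebraic. They also gave a function that is immune for $p=2/3$, so changing the bias can create new difficult cases. Finally, they pointed out a gap in the claim of Mossel et al. (2003) that, under almost every product distribution, $r$-juntas can be learned in time polynomial in $n$ and $2^r$.

This leaves two questions. Does the distinction between algebraic and transcendental biases affect the complexity of learning, or only the behavior of greedy learners? And is there even one product distribution, with parameters bounded away from 0 and 1, for which the claim of Mossel et al. holds?

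We answer both under one hardness assumption, concerning noisy parities on uniform inputs. The distinction determines exactly when the problem is fixed-parameter tractable, and the claim holds for no such distribution.

## 2. Summary of results

Our assumption, called (H), is stated in Section 5.2. It says that for some $\delta>0$, parities of $k$ out of $n$ variables with noise rate $n^{-\delta}$ require circuits of size $n^{C}$ to learn, where $C$ can be made arbitrarily large by the choice of $k$.

Let $\Pi$ be a finite set of algebraic numbers in $(0,1)$. Assuming (H), we show that for every $C$ there is a Boolean function of constantly many variables with the following property. When its variables are hidden among $n$ others, its labels look random to circuits of size $n^C$, even given examples from $D[p]$ for all $p\in\Pi$ (Theorem 9.1).

It follows that learning juntas from finitely many $p$-biased distributions is fixed-parameter tractable exactly when some bias is transcendental (Theorem 9.2). The positive half of this statement is implicit in earlier work. The negative half covers any constant number of product distributions with parameters in $\Pi$. These include the skewed distributions of Hellerstein et al., with fixed algebraic weighting factors.

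We then consider one arbitrary product distribution, whose parameters may be unequal and may depend on $n$. Assuming (H), if a constant fraction of the parameters are bounded away from 0 and 1, then $\log n$-juntas cannot be learned in polynomial time (Theorem 10.1).

The construction of the hard functions is unconditional. In particular, non-constant correlation immune functions of every order exist for every algebraic bias (Theorem 8.1).

Sections 3 and 4 give background and related work, and Section 5 gives definitions. Section 6 describes a class of distributions that can be hidden among irrelevant variables. Sections 7 and 8 construct a Boolean function whose positive and negative examples both belong to that class. Sections 9 and 10 derive the results on learning.

## 3. Background on changing the bias

The obvious way to transfer hardness from the uniform distribution to $D[p]$ is to replace each fair bit by a function of several biased bits. Consider $p=1/3$. An event on $\ell$ variables has probability $j/3^\ell$ for an integer $j$, which differs from $1/2$ by at least $3^{-\ell}/2$. A learner with $2^{O(\ell)}$ examples can detect this error. The substitution therefore gives no lower bound against learners that may use time $2^{O(r)}$.

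The hard function must instead be adapted to the arithmetic of $p$. For example, if $p=(\sqrt5-1)/2$, then every non-constant Boolean function has irrational mean.

We combine noisy parities in five nested levels. To analyze a level, we plant many *decoy* copies of the level below it. The decoys are undetectable by induction. Once they are present, locating the true copies is a noisy parity problem. The first two levels deal with the arithmetic of $p$, the third produces a Boolean function with a little noise, and the last two remove the noise.

## 4. Related Work

Arpe and Mossel (2008) learn $r$-juntas from $t$ biases separated by $\gamma$ in time $n^{r/t}\,\mathrm{poly}(n,2^r,\gamma^{-r})$. They also observe that for each $r$, only finitely many biases admit a non-constant correlation immune $r$-junta.

Kalai and Teng (2008) learn decision trees in polynomial time under randomly perturbed product distributions. See also Kalai et al. (2009) and Brutzkus et al. (2020). In those smoothed results the target is fixed before the distribution is drawn. Here the distribution comes first, and the learner must succeed for every target.

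Feldman et al. (2006) reduce junta learning under the uniform distribution to noisy sparse parity. Our reductions go in the other direction. They include $p=1/2$, but our concern is with the other biases. Beretta (2025) proves that learning junta *distributions* is equivalent to noisy sparse parity. That problem does not require a label that is a deterministic function of the input.

The proposal that juntas can be pseudorandom goes back to Blum et al. (1993). Applebaum et al. (2010) and Vardi (2026) prove conditional hardness of learning juntas in the distribution-free model, where the reduction chooses the distribution. Daniely and Vardi (2021) obtain distribution-specific hardness for larger classes from local pseudorandom generators.

We use several standard tools: hybrid arguments, a search-to-decision reduction, the extraction of fair bits from unequal pairs (von Neumann, 1951), and approximation in number fields.

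## 5. Preliminaries

### 5.1 Notation and terminology

We write $E_p$ and $\Pr_p$ for expectation and probability under $D[p]$, and $1_Y$ for the indicator of an event $Y$. A non-negative function $h$ that is not identically zero defines a distribution $h\cdot D[p]$, whose density with respect to $D[p]$ is proportional to $h$.

A *learner for $r$-juntas from $D_1,\dots,D_t$* is a randomized circuit. It receives labeled examples of an arbitrary $r$-junta $f$ from each $D_j$, and an unlabeled point $x$ from $D_1$. It must output $f(x)$ with probability at least $2/3$. Any PAC algorithm with efficiently evaluable hypotheses gives such a circuit. The problem is *fixed-parameter tractable* if there is a $C$ such that, for every $r$, learners of size $O_r(n^C)$ exist.

Our circuits sample real probabilities to within $n^{-\log n}$. We omit the resulting negligible errors.

### 5.2 The hardness assumption

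**Assumption (H).** *There is a $\delta\in(0,1)$ such that for every $C$ there is a $k$ with the following property. Let $S$ be a uniformly random $k$-subset of $\{1,\dots,n\}$. Consider examples $(x,\,e+\sum_{i\in S}x_i \bmod 2)$, where $x$ is uniform and $e$ is independently 1 with probability $n^{-\delta}$. For all large $n$, no circuit of size $n^C$ finds $S$ from these examples with probability at least $1/2$.*

The algorithms we know of take time $n^{\Omega(k)}$ for each fixed $\delta<1$ (Valiant, 2015; Chen et al., 2025).

We use a decision version. A *parity sample* consists of $k$ uniform tables $a_1,\dots,a_k\in\mathbb F_2^N$ and the label $a_1[s_1]+\dots+a_k[s_k]+e$, with noise rate $N^{-\delta}$. The positions $s_b$ are uniform and are shared by all samples.

**Lemma 1** *Assume (H). For every $C$ there is a $k\ge2$ such that, for large $N$, no circuit of size $N^C$ distinguishes parity samples from uniform strings with advantage $N^{-6}$.*

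**Proof.** Take $k$ from (H) with exponent $C+17$, and let $n=N$. We have $k\ge 2$, since the case $k=1$ is easy. Suppose a distinguisher exists.

Assign the variables to $k$ tables at random. With probability $k!/k^k$, each table receives one variable of $S$. Pad the tables to length $N$ with random bits, and shuffle each table afresh for each run of the distinguisher. This produces parity samples.

Now replace variable $i$ by fresh random bits. If $i\notin S$, the distribution is unchanged. If $i\in S$, it becomes uniform. Thus $O(N^{12}\log N)$ runs for each $i$ identify $S$. Try sufficiently many assignments, a number depending only on $k$, and test each candidate on fresh examples. This contradicts (H). □

### 5.3 Approximation in number fields

Let $K$ be a number field. At archimedean places, $|\cdot|_w$ is the ordinary modulus, and at finite places it is the normalized absolute value. Put $d_w=2$ at complex places and $d_w=1$ elsewhere. The product formula states that $\prod_w|\xi|_w^{d_w}=1$ for $\xi\neq0$.

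We use the following standard fact, which is established in the proof of the strong approximation theorem (Cassels, 1967, Sections 14–15). There is a constant $c_K$ with the following property. Let $y_w\in K$ be centers, almost all 0. Let $R_w$ be radii in the value groups of the completions, almost all 1. If $\prod_wR_w^{d_w}\ge c_K$, then some $\xi\in K$ has $|\xi-y_w|_w\le R_w$ for all $w$.

For a fixed place $v$, this has two consequences.

**(A1)** One can choose $\xi$ arbitrarily close to prescribed values at finitely many places other than $v$, with $|\xi|_w\le1$ at all remaining places $w\ne v$.

**(A2)** Let $c=1/(4[K:\mathbb Q])$. For all large $H$ and every $y\in K$, there is a $\xi$ with $|\xi-y|_v\le\sqrt H$, with $|\xi|_w\le H^{-c}$ at archimedean $w\neq v$, and with $|\xi|_w\le1$ at finite $w\ne v$.

## 6. Distributions that can be hidden

Fix integers $k\ge2$ and $m\ge1$.

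### 6.1 Schemes

A *scheme* is a finite set of Boolean variables, built by the three rules below. It has a *depth*. For each $p\in(0,1)$ it also has a convex cone $\mathcal C_p$ of non-negative functions of its variables, which contains the constant 1.

1. A **block** is any finite set of variables. Its depth is 0, and $\mathcal C_p$ consists of the non-negative constants.

2. The **chain** of two schemes, on disjoint variables $x$ and $y$, has the larger of their depths. Its cone consists of the functions $h(x,y)$ such that $h(x,\cdot)$ is in the second cone for every $x$, and the mean of $h$ over $y\sim D[p]$ is in the first cone. Longer chains are nested to the right.

3. The **join** of a scheme consists of $k$ disjoint copies of it, with inputs $x_1,\dots,x_k$. Its depth is one greater. Its cone consists of the finite non-negative combinations of the *generators*
$$g_1(x_1)\cdots g_k(x_k)\;E\big[\psi(a_1+\dots+a_k)\mid x_1,\dots,x_k\big].\tag{1}$$
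Here each $g_b$ is a non-zero element of the cone of the copy. Each $a_b\in\mathbb F_2^M$ is obtained from $x_b$ by an independently randomized map, and must be uniform when $x_b\sim g_b\cdot D[p]$. Either $M$ is arbitrary and $\psi$ is strictly positive, or $M=m$ and $\psi$ is the indicator of the non-zero vectors.

For a real function $f$ on a scheme, define
$$\|f\|_p=\inf\{s\ge0:\ s+f\in\mathcal C_p\text{ and }s-f\in\mathcal C_p\}.$$
This quantity may be infinite. It is homogeneous and subadditive, and it is at least $\max|f|$. For every $s>\|f\|_p$ we have $s\pm f\in\mathcal C_p$.

**Lemma 2** *The following hold for every $p$.*

*(a) In a chain or join, a product of cone elements, one from each constituent, is in the cone. For factors of finite norm, $\|\prod f_b\|_p\le\prod\|f_b\|_p$.*

*(b) In a chain, if $f'(x,\cdot)$ has mean zero for every $x$, then $\|f(x)+f'(x,y)\|_p\le\|f\|_p+\max_x\|f'(x,\cdot)\|_p$.*

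*(c) In a join, if each $u_b$ has mean zero, then $\|\prod u_b(x_b)\|_p\le\prod\max|u_b|$.*

*(d) In a join, let the $g_b$ be non-zero cone elements. Suppose an event $Y$ has probability $\epsilon_b\le2^{-m}$ under $g_b\cdot D[p]$, and put $\zeta_b=(1_Y-\epsilon_b)/(1-\epsilon_b)$. Then*
$$\prod_b g_b(x_b)\cdot\Big(1-\prod_b\zeta_b(x_b)\Big)\in\mathcal C_p.$$

*(e) If $h\in\mathcal C_p$ is non-zero, then any $k-1$ variables have the same joint distribution under $h\cdot D[p]$ as under $D[p]$.*

**Proof.** (a) For a chain the first claim follows from the definition. For a join, take $\psi=1$ and fresh uniform $a_b$. For the second claim, $\prod s_b\pm\prod f_b$ is the average of $\prod(s_b+\sigma_bf_b)$ over the sign vectors with $\prod\sigma_b=\pm1$.

(b) Let $s$ and $s'$ exceed the two terms on the right. For fixed $x$, the function $(s\pm f)+(s'\pm f')$ is a non-negative constant plus an element of the second cone. Its mean over $y$ is $s+s'\pm f$, which is in the first cone.

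(c) We may assume $\max|u_b|=1$. Take $g_b=1$ and $a_b\in\mathbb F_2$ with $E[(-1)^{a_b}\mid x_b]=u_b(x_b)$. Use $\psi(z)=s\pm(-1)^z$ for any $s>1$.

(d) Map the points of $Y$ to $0\in\mathbb F_2^m$. Map any other point to 0 with probability $(2^{-m}-\epsilon_b)/(1-\epsilon_b)$, and otherwise to a uniform non-zero vector. Then $a_b$ is uniform. For a non-trivial character $\chi$, the function $E[\chi(a_b)\mid x_b]$ is 1 on $Y$, is constant off $Y$, and has mean zero under $g_b\cdot D[p]$. It therefore equals $\zeta_b$. Fourier inversion gives $\Pr[\sum a_b\ne0\mid x_1,\dots,x_k]=(1-2^{-m})(1-\prod\zeta_b)$.

(e) Use induction on the scheme. For a chain, condition on $x$. For a generator (1), some copy contains none of the $k-1$ variables. Averaging over that copy makes $\sum a_b$ uniform, which leaves the other copies independent. □

### 6.2 A hybrid argument with decoys

Give each variable of a scheme a *table* of $L$ bits, and mark one uniformly random cell in each table. In a *$(p,h)$-sample*, the marked cells are drawn from $h\cdot D[p]$ and all other cells from $D[p]$. In a *null sample*, every cell is drawn from $D[p]$.

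Fix a finite list of pairs $(p,h)$ with $0\ne h\in\mathcal C_p$. A distinguisher receives samples for every pair on the list. Either they are all $(p,h)$-samples with the same marked cells, or they are all null.

**Lemma 3** *Assume (H), and fix $C$. Let $m\ge(C+6)/\delta$, and take $k$ from Lemma 1 with exponent $C+3$. Fix a scheme of depth $d\le5$ and a list as above. For $dN<L\le6N$, a circuit of size $O(N^{C+2})$ that uses $O(N^C)$ samples has advantage $O(N^{d-6})$.*

The last constant may depend on the scheme, the list and the first two constants, but not on $L$ or the circuit.

**Proof.** We use induction on the scheme. Each reduction below adds $O(N^{C+2})$ gates and multiplies the number of samples by a constant. For a block, the two distributions are identical.

Consider a chain. The reduction chooses the marked cells of the first scheme. To produce a $(p,h)$-sample, it draws $x$ from its marginal, fills the first scheme's tables, and appends a fresh challenge sample for $(p,h(x,\cdot))$. By induction, the second scheme's tables can be replaced by null tables. Another use of induction does the same for the first scheme.

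Consider a join. By sampling from mixtures, we may assume that every $h$ on the list is a generator. A *slot* in copy $b$ is a choice of one cell from each table of that copy. Choose $N$ disjoint random slots in each copy, and choose uniform $s_1,\dots,s_k\in\{1,\dots,N\}$. These choices are shared by all samples. Call slot $s_b$ the *true* slot of copy $b$. We compare four experiments, in which cells not mentioned are drawn from $D[p]$.

- In $H_0$, the true slots are drawn jointly from $h\cdot D[p]$. This is the planted distribution.
- In $H_1$, in addition, every other slot of copy $b$ is drawn independently from $g_b\cdot D[p]$.
- In $H_2$, every slot of copy $b$, true or not, is drawn independently from $g_b\cdot D[p]$.
- In $H_3$, the samples are null.

We pass from $H_0$ to $H_1$, and from $H_2$ to $H_3$, one slot at a time. Fix $s_1,\dots,s_k$ and the positions of all the other slots. The slot being changed is uniform among the $L-N+1$ remaining cells of each of its tables, and its contents are independent of everything else. Detecting the change is thus the problem for the inner scheme, with the list of pairs $(p,g_b)$. The reduction can generate the other cells itself. There are at most $2kN$ steps, each with advantage $O(N^{d-7})$.

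It remains to compare $H_1$ and $H_2$. Stack $M$ parity samples, obtaining entries $a_b[i]\in\mathbb F_2^M$ and a label $y=\sum_ba_b[s_b]+e$. Choose a vector $z$, and add $z+y$ to every entry of the first table. The array is now uniform subject to $\sum_ba_b[s_b]=z+e$.

Suppose $\psi>0$. The noise operator on $\mathbb F_2^M$ tends to the identity, so its inverse applied to $\psi$ is positive for large $N$. We can therefore draw $z$ so that $z+e$ has density proportional to $\psi$.

Suppose instead that $\psi$ is the indicator of the non-zero vectors. Take $z$ to be the all-ones vector, and then apply one fresh uniformly random invertible matrix to every entry. The sum is a uniform non-zero vector unless $e=z$. Over all samples, this exception has probability $O(N^{C-\delta m})=O(N^{-6})$.

Finally, fill slot $i$ of copy $b$ by drawing $x_b$ from $g_b\cdot D[p]$, conditioned on the randomized map returning $a_b[i]$. Apart from the exception, this gives $H_1$. If the parity samples are replaced by uniform strings, the array is uniform and we obtain $H_2$. By Lemma 1, the advantage in this step is $O(N^{-6})$. □

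## 7. Rational-valued functions with algebraic means

Let $\Pi$ be a non-empty finite set of algebraic numbers in $(0,1)$, and let $P$ be the product of their distinct minimal polynomials. Enlarge $\Pi$ to contain every root of $P$ in $(0,1)$.

The ring $A=\mathbb Q[X]/(P)$ is a product of number fields. Let $\pi\in A$ be the class of $X$. For $\theta\in A$ and a complex root $\rho$ of $P$, let $\theta(\rho)$ be the value of $\theta$ at $X=\rho$. The probability of an event $E$ under $D[p]$ is an integer polynomial in $p$. We write $\mu(E)\in A$ for its value at $\pi$.

**Lemma 4** *There is a scheme of depth 2 with the following property. For every $\theta\in A$, there is a rational-valued function $\beta_\theta$ on it such that $E_p\beta_\theta=\theta(p)$ and $\|\beta_\theta\|_p<\infty$ for all $p\in\Pi$.*

**Proof.** Since $P$ is squarefree, $P'(\pi)$ is invertible. Define $\lambda_i\in A$ by
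$$\sum_i\lambda_iT^i=\frac{P(T)-P(\pi)}{(T-\pi)P'(\pi)}.$$
On a block of $\deg P$ variables, let $\eta(y)=\sum_i\lambda_iy_1\cdots y_i$. On the join of this block, let $\gamma=1-\prod_b(1-\eta(x_b))$. Write $\eta_\rho$ and $\gamma_\rho$ for the evaluations at a root $\rho$. Then $E_p\eta_\rho$ is 1 if $\rho=p$ and 0 otherwise. The same therefore holds for $E_p\gamma_\rho$.

Take the join once more, and define
$$\beta_\theta(x_1,\dots,x_k)=\sum_\rho\theta(\rho)\prod_b\gamma_\rho(x_b).$$
Each value is the trace of an element of $A$, and so is rational. The mean under $D[p]$ is $\theta(p)$.

The function $1-\eta_p$ has mean zero, so the term $\rho=p$ has finite norm by Lemma 2(c) and (a). For $\rho\ne p$, the real and imaginary parts of $\gamma_\rho$ have mean zero. The real part of that term is a linear combination of products of these functions, and has finite norm by Lemma 2(c). □

We need to bound the norm and the denominators independently of $\theta$. A *place of $A$* is a place of one of its factors. Call a place *tame* if it is archimedean and corresponds to a root in $\Pi$, or if it is finite and $|\pi|_v\le1$. Call the finitely many other places *remote*.

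Every factor has a remote place. Indeed, $|\pi(1-\pi)|_v\le1$ at its tame places, and the inequality is strict at one or more of them. The product formula then requires a place that is not tame.

At a remote place, $|\mu(E)|_v$ is unbounded as $E$ varies. If $v$ is finite, let $E$ be the event that $\ell$ variables are all 1. If $v$ is archimedean, it corresponds to a root $\rho\notin[0,1]$. The numbers $\rho^{|x|}(1-\rho)^{\ell-|x|}$, for $x\in\{0,1\}^\ell$, have moduli summing to $(|\rho|+|1-\rho|)^\ell$, which tends to infinity. Some subset of them has a sum whose modulus is at least a quarter of this.

**Lemma 5** *There is an integer $B\ge1$, depending only on $\Pi$, $k$ and $m$, with the following property. Take any finite set of elements $\theta\in A$ with $|\theta|_v\le1$ at all tame places. Then there are a scheme of depth 2 and functions $\Phi_\theta$ on it, with values in $B^{-1}\mathbb Z$, such that $E_p\Phi_\theta=\theta(p)$ and $\|\Phi_\theta\|_p\le B$ for all $p\in\Pi$.*

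**Proof.** We move $\theta$ into a fixed finite set by steps of mean zero, and then apply Lemma 4.

Let $v$ be a remote place of a factor $K$. Choose an event $E$ on a block with $|\mu(E)|_v$ large. On the join of the block, define the $K$-valued function
$$u_v=\prod_{b=1}^k\left(1-\frac{1_E(x_b)}{\mu(E)}\right),$$
and extend it by zero on the other factors. We choose $E$ so that $|u_v-1|_v\le1/4$ at every input. For each $p\in\Pi$, the evaluation $u_v(p)$ has mean zero under $D[p]$, and has finite norm by Lemma 2(c). Fix a positive integer $D$ such that all values of $Du_v$ are algebraic integers.

Suppose $H=|\theta|_v$ exceeds a sufficiently large constant $H_*\ge1$. Apply (A2) in $K$ with $y=-\theta/D$, and let $\xi$ be $D$ times the result. A *step at $v$* reads a fresh input of $u_v$ and replaces $\theta$ by $\theta+\xi u_v$. Whatever that input is,
$$|\theta+\xi u_v|_v\le|\theta(1-u_v)|_v+|(\xi+\theta)u_v|_v\le H/4+2D\sqrt H\le H/2.$$
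At finite places $w\ne v$ we have $|\xi u_v|_w\le1$. At archimedean places $w\ne v$, both $|\xi|_w$ and $|\xi u_v|_w$ are $O(H^{-c})$.

Take steps at $v$ until $|\theta|_v\le H_*$, and then proceed to the next remote place. Since $H$ at least halves in each step, the sum of the quantities $H^{-c}$ along any run is $O(1)$. The final value $\theta'$ is therefore bounded by a constant at every archimedean place and every remote place. It also has $|\theta'|_w\le1$ at every tame finite place. Hence it lies in a finite set $\Theta\subset A$ that does not depend on the starting value.

For the given starting values, the number of steps is bounded. Insert steps with $\xi=0$ so that all runs use the same sequence of joins. Chain these joins, followed by the scheme of Lemma 4. Let $\Phi_\theta$ be $\beta_{\theta'}$, evaluated on this last scheme. For $p\in\Pi$,
$$\Phi_\theta=\theta(p)+\sum_i\xi_i(p)\,u_{v_i}(p)+\big(\beta_{\theta'}-\theta'(p)\big).$$
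Each term after the first has mean zero given the earlier variables. Apply Lemma 2(b) repeatedly, starting at the end of the chain. This gives
$$\|\Phi_\theta\|_p\le1+\max_{\text{runs}}\sum_i|\xi_i(p)|\,\|u_{v_i}(p)\|_p+\max_{\theta'\in\Theta}\|\beta_{\theta'}-\theta'(p)\|_p.$$
The place given by $p$ is tame, so it differs from every $v_i$, and the sum is $O(1)$. Take $B$ to be a sufficiently large common multiple of the denominators of the functions $\beta_{\theta'}$, for $\theta'\in\Theta$. □

## 8. A Boolean function with hidden examples

### 8.1 Obtaining fair bits

Von Neumann's method produces exactly fair bits, but sometimes fails. We construct a rational-valued element of the cone that vanishes on the failures.

**Lemma 6** *For all integers $Q\ge2B+2$ and $M\ge1$, there are a scheme of depth 2, a function $g$ on it, and a map $a$ from its inputs to $\mathbb F_2^M$, such that the following hold for all $p\in\Pi$.*

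*(i) $g\in\mathcal C_p$, $\|g\|_p<3$, and $|E_pg-1|\le1/Q$.*

*(ii) Each non-zero value of $g$ is $1+i/(BQ)$ for an integer $i$ with $|i|\le B^2$.*

*(iii) Under $D[p]$, conditioned on any non-zero value of $g$, the vector $a$ is uniform.*

**Proof.** Take a block consisting of many pairs of variables. It *fails* if fewer than $M$ pairs are unequal. Let $e\in A$ be $\mu$ of this event. Use enough pairs that $e(p)\le2^{-m}$ and $e(p)/(1-e(p))\le1/(3Q)$ for all $p\in\Pi$. Every factor of $A$ has a root in $\Pi$, so $1-e$ is invertible. Put
$$\gamma_j=1-\left(\frac{-e}{1-e}\right)^j,\qquad 0\le j\le k.$$

On the join of the block, let $j(x)$ be the number of copies that do not fail. By Lemma 2(d) and (c), the function $x\mapsto\gamma_{j(x)}(p)$ is in $\mathcal C_p$, has mean 1, and has norm at most 2.

Apply (A1) in each factor, omitting one remote place. This gives $\nu\in A$ with $|\nu(p)-1|\le1/(3Q)$ for all $p\in\Pi$, and with $|\nu\gamma_j|_v\le1$ for all $j$ at all tame finite places. The elements $\theta_j=Q(\nu\gamma_j-1)$, for $1\le j\le k$, then satisfy the hypothesis of Lemma 5. Chain the join with the scheme supplied by that lemma, and define
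$$g(x,y)=\begin{cases}0&\text{if } j(x)=0,\\ 1+\Phi_{\theta_{j(x)}}(y)/Q&\text{otherwise.}\end{cases}$$

Each $g(x,\cdot)$ is in the second cone, because $Q>B$. The mean over $y$ is $\nu(p)\gamma_{j(x)}(p)$, including when $j(x)=0$. Hence $g\in\mathcal C_p$ and $E_pg=\nu(p)$. Lemma 2(b) gives $\|g\|_p\le2\nu(p)+(B+1)/Q<3$. Part (ii) follows from $\max|\Phi_{\theta_j}|\le B$.

When $j(x)>0$, take the first copy that does not fail, and let $a$ consist of the first bit of each of its first $M$ unequal pairs. Otherwise let $a=0$. If $j(x)>0$, then $a$ is uniform given $y$ and the pattern of equal and unequal pairs. These data determine $g$, which proves (iii). □

### 8.2 A rare event

**Lemma 7** *For every $\epsilon\in(0,1/8)$ and $\kappa\in(0,1)$, there is an event $Y$ on a scheme of depth 3 such that, for all $p\in\Pi$,*
$$\epsilon/2\le\Pr\nolimits_p[Y]\le4\epsilon,\qquad\|1_Y\|_p\le3^{k+1},\qquad1_Y+\kappa\in\mathcal C_p.$$

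**Proof.** Let $Q$ be large, put $R=(BQ)^k$, and choose $M$ so that $\epsilon_0=R/2^M$ lies in $[\epsilon,2\epsilon)$. Take the join of the scheme of Lemma 6, and write
$$\Gamma=\prod_bg(x_b),\qquad z=\sum_ba(x_b).$$
When $\Gamma>0$, call $\tau=(g(x_1),\dots,g(x_k))$ the *type* of the input, and let $\Gamma_\tau$ be the corresponding value of $\Gamma$. The number $T$ of types is at most $(2B^2+1)^k$. Each $R\Gamma_\tau$ is an integer, and $\Gamma_\tau\to1$ uniformly as $Q\to\infty$.

Order $\mathbb F_2^M$, and let $I_\tau$ consist of its first $R\Gamma_\tau$ elements. Let $Y$ be the event that $\Gamma>0$ and $z\in I_\tau$. Then $\Pr_p[Y]=\epsilon_0(E_pg)^k$, which is in the required range for large $Q$. Moreover $1_Y=\Gamma\,\varphi_\tau(z)$, where each $\varphi_\tau=1_{I_\tau}/\Gamma_\tau$ has average $\epsilon_0$ on $\mathbb F_2^M$. Here and below, a product with $\Gamma$ is read as zero where $\Gamma=0$.

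Let $\psi_\tau$ be any non-negative functions on $\mathbb F_2^M$ with a common average. Let $\psi_*=\min_\tau\psi_\tau$, and let $\Delta$ be the average of $\psi_\tau-\psi_*$. We claim that
$$\Gamma\cdot(\psi_\tau(z)+s)\in\mathcal C_p\quad\text{for every } s>T\Delta,\tag{2}$$
where $\tau$ is the type of the input.

Let $\lambda>0$. The function $\Gamma\cdot(\psi_*(z)+\lambda)$ is a generator. For each type $\sigma$, form another generator with $g_b=g$ and $\psi=\psi_\sigma-\psi_*+\lambda$. In it, copy $b$ returns $a(x_b)$ if $g(x_b)=\sigma_b$, and a fresh uniform vector otherwise. These vectors are uniform by Lemma 6(iii). The generator equals $\Gamma\cdot(\psi_\sigma(z)-\psi_*(z)+\lambda)$ on type $\sigma$, and $\Gamma\cdot(\Delta+\lambda)$ on the other types. The sum of all $T+1$ generators is
$$\Gamma\cdot\big(\psi_\tau(z)+(T-1)\Delta+(T+1)\lambda\big).$$
Since $\lambda$ can be arbitrarily small and $\Gamma\in\mathcal C_p$, this proves (2).

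Apply (2) to the functions $\varphi_\tau$, and then to the functions $2-\varphi_\tau$. The sets $I_\tau$ are nested, so in both cases $\Delta\to0$ as $Q\to\infty$, while $T$ remains bounded. For large $Q$, the cone therefore contains
$$1_Y+3^{-k}\kappa\,\Gamma\qquad\text{and}\qquad3\Gamma-1_Y.$$
By Lemma 2(a), it also contains $3^k-\Gamma$. Adding multiples of this function shows that it contains $1_Y+\kappa$ and $3^{k+1}-1_Y$. □

### 8.3 Removing the noise

**Lemma 8** *Let $Y$ be an event with $\|1_Y\|_p\le\Lambda$. Suppose that $\epsilon=\Pr_p[Y]$ satisfies*
$$0<\epsilon\le\frac{2^{-m}}{k(5\Lambda)^k}.$$
*Then, on the join, $1-\prod_b1_Y(x_b)\in\mathcal C_p$.*

**Proof.** Note that $\Lambda\ge1$. The function $\zeta=(1_Y-\epsilon)/(1-\epsilon)$ has mean zero and norm at most $3\Lambda$. Put $\lambda=1/(4\Lambda)$. For $\sigma\in\{-1,1\}^k$, the functions $g_b=1+\sigma_b\lambda\zeta$ are in the cone. Under $g_b\cdot D[p]$, the event $Y$ has probability $\epsilon_b=\epsilon(1+\sigma_b\lambda)\le2^{-m}$.

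Let $G_\sigma$ be the cone element supplied by Lemma 2(d). It is a function of the bits $y_b=1_Y(x_b)$. For $S\subseteq[k]=\{1,\dots,k\}$, the moment $E_p[G_\sigma\prod_{b\in S}y_b]$ equals $\prod_{b\in S}\epsilon_b$ if $S\ne[k]$, and equals 0 if $S=[k]$.

Define weights
$$\omega(\sigma)=1-\sum_{J\subsetneq[k]}\epsilon^{k-|J|}\left(\frac{1-\epsilon}{\lambda}\right)^{|J|}\prod_{b\in J}\sigma_b.$$
The sum has absolute value at most $(\epsilon+4\Lambda)^k-(4\Lambda)^k\le k\epsilon(5\Lambda)^{k-1}\le1$. The weights are thus non-negative, and $G=2^{-k}\sum_\sigma\omega(\sigma)G_\sigma$ is in the cone. For $S\ne[k]$,
$$E_p\Big[G\prod_{b\in S}y_b\Big]=\epsilon^{|S|}\Big(1-\sum_{J\subseteq S}\epsilon^{k-|J|}(1-\epsilon)^{|J|}\Big)=\epsilon^{|S|}-\epsilon^k.$$
For $S=[k]$ the moment is 0. These are exactly the moments of $1-\prod y_b$, and they determine a function of $y_1,\dots,y_k$. □

**Theorem 8.1** *Let $\Pi\subset(0,1)$ be a finite set of algebraic numbers, and let $k\ge2$ and $m\ge1$. There is a Boolean function $f$ on a scheme of depth 5 such that, for every $p\in\Pi$, both $f$ and $1-f$ are in $\mathcal C_p$, and $0.49\le E_pf\le0.51$. In particular, under each of these distributions $D[p]$, the output of $f$ is independent of every set of $k-1$ variables.*

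**Proof.** Let $\Lambda=3^{k+1}$, and choose $\epsilon$ so that $4\epsilon$ satisfies the bound in Lemma 8. Choose $\kappa_1>0$ with
$$(1+\kappa_1)^k\big(1-(\epsilon/2)^k\big)<1.\tag{3}$$
Then choose $\kappa\in(0,1)$ with $(\Lambda+\kappa)^k-\Lambda^k<\kappa_1$, and take $Y$ from Lemma 7. Everything below holds for all $p\in\Pi$.

On the join, let $U$ be the event that all $k$ copies lie in $Y$, and let $Z$ be its complement. Lemma 8 gives $1_Z\in\mathcal C_p$. The product $\prod_b(1_Y(x_b)+\kappa)$ is in the cone. By Lemma 2(a), it differs from $1_U$ by a function of norm less than $\kappa_1$. Thus $1_U+\kappa_1\in\mathcal C_p$, and so $\|1_Z\|_p\le1+\kappa_1$.

Chain $\ell$ copies of this scheme, and let $W$ be the event that all of them lie in $Z$. Then
$$1_W\in\mathcal C_p,\qquad\|1_W\|_p\le(1+\kappa_1)^\ell,\qquad0<\Pr\nolimits_p[W]\le\big(1-(\epsilon/2)^k\big)^\ell.$$
By (3), Lemma 8 applies to $W$ when $\ell$ is large. Take the join, which has depth 5, and let $V$ be the event that all $k$ copies lie in $W$. Lemma 2(a) gives $1_V\in\mathcal C_p$, and Lemma 8 gives $1-1_V\in\mathcal C_p$.

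Finally, let $f$ be the parity of many chained copies of $1_V$. Both $f$ and $1-f$ are sums of products of cone elements. Since $0<\Pr_p[V]<1$, the mean of $f$ tends to $1/2$ with the number of copies. The last assertion follows from Lemma 2(e). □

## 9. Learning from finitely many biases

**Theorem 9.1** *Assume (H). Let $\Pi\subset(0,1)$ be a finite set of algebraic numbers, and let $C$ be a constant. There are an $r$ and a function $f:\{0,1\}^r\to\{0,1\}$, with $0.49\le E_pf\le0.51$ for $p\in\Pi$, such that the following holds. Form $r$ disjoint groups of $\lfloor n/r\rfloor$ variables, and apply $f$ to one random variable from each group. Then a circuit of size $n^C$, given examples from $D[p]$ for all $p\in\Pi$, has advantage $O(1/n)$ in distinguishing the true labels from independent labels of mean $E_pf$.*

**Proof.** Choose $m$ and $k$ as in Lemma 3, and take $f$ from Theorem 8.1. Let $L=\lfloor n/r\rfloor$ and $N=\lceil L/6\rceil$. A labeled example can be generated by first drawing its label, and then drawing a $(p,f)$-sample or a $(p,1-f)$-sample accordingly. With null samples, the same procedure gives independent labels. Apply Lemma 3 with $d=5$. □

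**Theorem 9.2** *Assume (H), and let $\Pi\subset(0,1)$ be finite and non-empty. Learning juntas from the distributions $D[p]$, $p\in\Pi$, is fixed-parameter tractable if and only if $\Pi$ contains a transcendental number. If $\Pi$ is algebraic and $t$ is constant, the problem is not fixed-parameter tractable from any $t$ product distributions, fixed in advance, whose parameters lie in $\Pi$.*

**Proof.** Let $\Pi$ be algebraic, and suppose that learners of size $O_r(n^C)$ exist. Take $f$ from Theorem 9.1 with exponent $C+2$. There is a set of at least $n/|\Pi|^t$ variables on which each of the $t$ distributions has a constant parameter. Place the instance on this set, and generate the other variables independently. The learner predicts a fresh true label with probability at least $2/3$. It predicts an independent label with probability at most $0.51$. This contradicts Theorem 9.1.

For the converse we follow Hellerstein et al. (2008, Lemmas 6 and 8). They show that every non-constant Boolean function $f$ has a variable $x_i$ for which
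$$\Pr\nolimits_p[f=1\mid x_i=1]-\Pr\nolimits_p[f=1\mid x_i=0]$$
is a non-zero integer polynomial in $p$. For an irrelevant variable the difference is zero. There are finitely many functions of $r$ variables. At a transcendental $p$, therefore, every non-constant $r$-junta has a difference whose absolute value is at least some $c(r,p)>0$. Hence $O_r(\log n)$ examples suffice to find a relevant variable. Repeating this on the restrictions to the variables already found learns the target exactly, in size $O_r(n^2)$. □

## 10. On the limitations of a single product distribution

A transcendental bias makes the problem fixed-parameter tractable, but the dependence on $r$ may be large. We now show that, assuming (H), it cannot be $2^{O(r)}$.

Call a sequence of product distributions $D_n$ on $\{0,1\}^n$ *bounded* if, for some $\alpha>0$ and all large $n$, at least $\alpha n$ parameters of $D_n$ lie in $[\alpha,1-\alpha]$. Every such sequence can imitate some algebraic bias very accurately.

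**Lemma 9** *Let $D_n$ be bounded, and let $C'$ be a positive integer. There is an algebraic $q\in(0,1)$ with the following property. For every $\epsilon>0$ there are infinitely many $n$ for which one can find $\lfloor n^{1/3}\rfloor$ disjoint sets of at most $\epsilon\log n$ variables, each carrying an event whose probability under $D_n$ is within $n^{-C'}$ of $q$.*

**Proof.** By the pigeonhole principle, $\Omega(\sqrt n)$ variables have parameters within $n^{-1/2}$ of a common value $p_n\in[\alpha,1-\alpha]$. We use only these variables. Pass to a subsequence on which $p_n\to p$.

*Case 1: $p$ is algebraic and, for some $b\in(0,1/2]$, $|p_n-p|\le n^{-b}$ infinitely often.* Take $f$ from Theorem 8.1 with $\Pi=\{p\}$ and $k>C'/b$, and let $q=E_pf$. The mean of $f$ is a multilinear polynomial in the parameters of its variables. Its partial derivatives of orders $1,\dots,k-1$ vanish at $(p,\dots,p)$, because $f$ is independent of any $k-1$ variables. Thus, for those $n$, each copy of $f$ has mean $q+O(n^{-bk})$ under $D_n$. Each copy uses constantly many variables.

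*Case 2: otherwise.* Now every fixed non-zero integer polynomial has absolute value at least $n^{-o(1)}$ at $p_n$. We take $q=1/2$. It suffices to construct, for each $\epsilon'>0$, a $\pm1$-valued function of at most $\epsilon'\log n$ variables whose mean under $D[p_n]$ is $O(n^{-1/2})$. Under the true parameters its mean is then $O(n^{-1/2}\log n)$, and a product of $3C'$ disjoint copies is sufficiently balanced.

Let $d$ be a large constant. Consider events on $d$ variables that contain at most a tenth of the points of each Hamming weight. Their probabilities give $2^{\Omega(d^2)}$ distinct polynomials, so two of these differ by at most $2^{-\Omega(d^2)}$ at $p$. Realize the two polynomials by disjoint events. Let $u$ be 1 on the first, $-1$ on the second, and 0 elsewhere. Put $\lambda=E_{p_n}u$ and $s=\Pr_{p_n}[u=0]$. For large $n$,
$$n^{-o(1)}\le|\lambda|\le2^{-\Omega(d^2)},\qquad s\ge4/5.$$

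Let $y$ be a further set of $O(\log(1/|\lambda|))=o(\log n)$ variables. We make it long enough that each assignment has probability at most $|\lambda|/4$. Starting with $t_1=0$, choose functions $h_j(y)\in\{-1,1\}$ and numbers $t_j$ so that
$$|t_j-sE_{p_n}h_j|\le|\lambda|/2,\qquad t_{j+1}=(t_j-sE_{p_n}h_j)/\lambda.$$
This is possible at each stage, since $|t_j|\le1/2<s$.

Take disjoint inputs $x_1,\dots,x_J$ of $u$. At the first $j$ with $u(x_j)=0$, output $u(x_1)\cdots u(x_{j-1})h_j(y)$. If there is no such $j$, output $u(x_1)\cdots u(x_J)$. The mean is
$$\sum_{j=1}^J\lambda^{j-1}sE_{p_n}h_j+\lambda^J=\lambda^J(1-t_{J+1}).$$
It is $O(n^{-1/2})$ for some $J=O((\log n)/d^2)$. The number of variables is $O((\log n)/d)+o(\log n)$, which is at most $\epsilon'\log n$ when $d$ is large enough. □

**Theorem 10.1** *Assume (H). For every bounded sequence of product distributions $D_n$, there is no family of polynomial-size learners for $\log n$-juntas from $D_n$. In particular, no algorithm learns all $r$-juntas from $D_n$ in time polynomial in $n$ and $2^r$.*

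**Proof.** Suppose there are learners of size $n^C$, with $C$ an integer. Take $q$ from Lemma 9 with $C'=C+2$. Take $f$ and $r$ from Theorem 9.1 with $\Pi=\{q\}$ and exponent $3C+6$. Now use Lemma 9 with $\epsilon=1/r$, and let $n'=\lfloor n^{1/3}\rfloor$.

Given an example from $D[q]$ on $n'$ variables, expand its $i$th bit into an assignment to the $i$th set of Lemma 9. Draw this assignment from $D_n$, conditioned on the indicator of the $i$th event being equal to the bit. Draw all remaining variables from $D_n$.

The expanded input is within statistical distance $n'\cdot n^{-C-2}$ of $D_n$. The total distance over all examples is therefore $o(1)$. A true label is the value of $f$ on $r$ of the indicators, so it depends on at most $\log n$ variables of the expanded input. The learner predicts a true label with probability at least $2/3-o(1)$, and an independent label with probability at most $0.51$.

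This gives a distinguisher of size at most $(n')^{3C+6}$ for infinitely many $n'$, contradicting Theorem 9.1. □

## 11. Conclusions and Open Questions

Non-constant correlation immune functions exist for $D[p]$ exactly when $p$ is algebraic. Assuming (H), the same condition determines when learning juntas from $D[p]$ fails to be fixed-parameter tractable. Under that assumption, no single bounded product distribution allows all $\log n$-juntas to be learned in polynomial time. The smoothed algorithms therefore depend in an essential way on the target being fixed before the distribution is drawn.

In our construction, $r$ grows very quickly with the exponent $C$. We do not know whether a reduction can give a lower bound of $n^{\Omega(r)}$ at every algebraic bias. We also use inverse-polynomial noise, in the step of Lemma 3 that avoids the zero vector. It is open whether hardness at a constant noise rate would suffice for Theorem 9.2.

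Finally, our hard functions are specially constructed. We do not know whether every function with a sufficiently high order of correlation immunity is hard to learn, under (H), once label noise is added.

## References

B. Applebaum, B. Barak, and A. Wigderson. Public-key cryptography from different assumptions. In *STOC*, 2010.

J. Arpe and E. Mossel. Multiple random oracles are better than one. arXiv:0804.3817, 2008.

L. Beretta. New statistical and computational results for learning junta distributions. In *APPROX/RANDOM*, 2025.

A. Blum, M. Furst, M. Kearns, and R. Lipton. Cryptographic primitives based on hard learning problems. In *CRYPTO*, 1993.

A. Brutzkus, A. Daniely, and E. Malach. ID3 learns juntas for smoothed product distributions. In *COLT*, 2020.

J. W. S. Cassels. Global fields. In J. W. S. Cassels and A. Fröhlich, editors, *Algebraic Number Theory*. Academic Press, 1967.

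X. Chen, W. Shu, and Z. Zhou. Algorithms for sparse LPN and LSPN against low-noise. In *COLT*, 2025.

A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *COLT*, 2021.

V. Feldman, P. Gopalan, S. Khot, and A. K. Ponnuswami. New results for learning noisy parities and halfspaces. In *FOCS*, 2006.

L. Hellerstein, B. Rosell, E. Bach, S. Ray, and D. Page. Exploiting product distributions to identify relevant variables of correlation immune functions. Technical Report 1627, University of Wisconsin–Madison, 2008. Journal version in *J. Mach. Learn. Res.*, 10:2375–2411, 2009. Lemma numbers refer to the report.

A. T. Kalai, A. Samorodnitsky, and S.-H. Teng. Learning and smoothed analysis. In *FOCS*, 2009.

A. T. Kalai and S.-H. Teng. Decision trees are PAC-learnable from most product distributions: a smoothed analysis. arXiv:0812.0933, 2008.

E. Mossel, R. O'Donnell, and R. A. Servedio. Learning juntas. In *STOC*, 2003.

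G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, 62(2), 2015.

G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.

J. von Neumann. Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series*, 12:36–38, 1951.
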